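\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{On Adaptivity Gaps of Influence Maximization in Arborescences:\\ A Short Proof by Reseeding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{adaptivity gap} of influence maximization in the independent cascade model with \emph{full-adoption} feedback. Chen and Peng proved that this gap is at most $\frac{2e}{e-1}$ on in-arborescences. We give a short proof of their theorem, with the smaller constant $e$. An adaptive policy activates disjoint paths, one per seed. We place a new seed on each path, and one integral shows that it recovers a $1/e$ fraction of the path in expectation. We also give a short proof of their bound of $2$ for out-arborescences. The bound $2$ is now known for all forests, so our contribution is the proofs and not the constants.
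\end{abstract}

\section{Introduction}

The \emph{influence maximization} problem of Kempe, Kleinberg and Tardos~\cite{KKT} asks for $k$ seed nodes from which a random cascade reaches as many nodes of a network as possible. In the adaptive version of Golovin and Krause~\cite{GK}, the seeds are chosen in turn. Under \emph{full-adoption feedback}, the whole cascade of each seed is seen before the next choice. The \emph{adaptivity gap} is the largest factor by which this information can raise the optimal expected spread.

Chen and Peng~\cite{CP} obtained the first constant bounds in this model. Their main theorem bounds the gap by $\frac{2e}{e-1}\approx 3.16$ on in-arborescences. They also proved an upper bound of $2$ on out-arborescences and a lower bound of $\frac{e}{e-1}$ for both classes. The difficulty is that all cascades use the same random edges, so the feedback from different seeds is correlated.

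In this paper we prove from the definitions that (i) the gap on in-arborescences is at most $e\approx 2.72$, which implies the main theorem of~\cite{CP} (Section~\ref{sec:in}), and (ii) the gap on out-arborescences is at most $2$ (Section~\ref{sec:out}). For completeness we recall the lower bound in Section~\ref{sec:lower}.

Our main contribution is the proof of (i). However the feedback is correlated, the sets of nodes \emph{newly} activated by the $k$ seeds are disjoint. A non-adaptive solution can therefore assign one seed to each set and add up the gains. In an in-arborescence each set is a path, so the theorem reduces to an inequality about one seed on one path. The new seed need not be the one the policy chose: we move it along the path, to a position determined by how far the cascade went.

\subsection{Related Work}

We know of three earlier proofs for in-arborescences. Chen and Peng~\cite{CP} follow the Poisson process framework of Asadpour and Nazerzadeh~\cite{AN}. They use the multilinear extension, adaptive submodularity, a bound on the boundary of the active set, approximate concavity of the optimum in the budget, a differential inequality and pipage rounding. D'Angelo, Poddar and Vinci~\cite{DPV} keep adaptive submodularity and the boundary bound. They replace the Poisson process by a hybrid policy and a recurrence over budgets, and obtain $\frac{2e^2}{e^2-1}\approx 2.31$. Recently, de Azevedo and Hennebelle~\cite{AH} proved the bound $2$ for all bi-directed forests by a depletion argument. They use the forest structure to find a small seed set whose cascade leaves only nodes of small influence, and then bound what a policy can gain beyond that cascade. (We rely on their outline of this proof in~\cite[Section~1.2]{AH}, so we compare ingredients and not lengths.)

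The last two results have better constants than (i). All three proofs, however, introduce auxiliary seeds and must control how the policy's cascades interact with the cascades of those seeds. Our proof of (i) has no such step. It needs no depleting set, no induction or recurrence, and no submodularity. It also makes no global argument about the tree, since it uses only that each node has at most one outgoing edge.

Several of our ingredients have precedents. Reading a non-adaptive solution off a simulated run of a policy is the random walk method of stochastic probing~\cite{GNS,BSZ}. That method keeps the policy's choices, whereas we move them. The fact that a cascade in an in-arborescence is a path also underlies the boundary bound of~\cite{CP}. Averaging over a window of multiplicative width $e$ is familiar from randomized online bidding~\cite{CKNY}. For (ii), inequality~\eqref{eq:threshold} below is due to Chen and Peng, and we reprove it. We replace their telescoping and rounding steps by a symmetry argument whose threshold is a maximum of samples, as in the prophet inequality of~\cite{RWW}. The separate theorem of~\cite{CP} on bipartite graphs already has a short proof, and we do not revisit it.

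\section{Preliminaries}

An \emph{influence graph} $G=(V,E,p)$ is a finite directed graph with a probability $p_{uv}$ on each edge. In the \emph{independent cascade} (IC) model, each edge $(u,v)$ is \emph{live} with probability $p_{uv}$, independently of the others. A node $s$ \emph{reaches} $u$ if there is a path of live edges, possibly of length zero, from $s$ to $u$. We write $q(s,u)$ for the probability of this event. A node is \emph{active} if some seed reaches it. The \emph{influence spread} $\sigma(S)$ of a seed set $S$ is the expected number of active nodes. A node is at least as likely to be reached by $S$ as by any one member of $S$, so
\begin{equation}\label{eq:static}
\sigma(S)\ \ge\ \sum_{u\in V}\max_{s\in S} q(s,u).
\end{equation}

An \emph{adaptive policy} $\pi$ with budget $k\ge1$ chooses seeds $v_1,\dots,v_k$ in turn. Before each choice it sees the states of all edges leaving the currently active nodes. Extra seeds never hurt, so we assume that it makes exactly $k$ choices, with repetitions allowed. Let $C_i$ be the set of nodes that first become active when $v_i$ is chosen. The sets $C_1,\dots,C_k$ are disjoint, and the spread of $\pi$ is $\sigma(\pi)=\sum_{i=1}^k\E|C_i|$.

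\begin{Def}[Adaptivity gap]
Let $\OPT_N(G,k)$ be the maximum of $\sigma(S)$ over $|S|\le k$, and let $\OPT_A(G,k)$ be the maximum of $\sigma(\pi)$ over policies with budget $k$. The adaptivity gap of a class of graphs is the supremum of $\OPT_A(G,k)/\OPT_N(G,k)$ over all $G$ in the class and all $k$.
\end{Def}

\begin{Def}[Arborescences]
An \emph{in-arborescence} is a rooted tree with every edge directed towards the root. An \emph{out-arborescence} is a rooted tree with every edge directed away from the root.
\end{Def}

We need one standard fact about the feedback.

\begin{prop}\label{prop:fresh}
Condition on the history up to and including the choice of $v_i$, and let $U$ be the set of nodes not activated by $v_1,\dots,v_{i-1}$. The edges inside $U$ are still live independently with their original probabilities, and $C_i$ is the set of nodes that $v_i$ reaches inside $U$ (empty if $v_i\notin U$).
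\end{prop}

\begin{proof}
Whether a given history occurs does not depend on the edges leaving nodes of $U$, since none of them has been observed. No live edge goes from $V\setminus U$ to $U$, so a live path that ends in $U$ lies inside $U$.
\end{proof}

\section{Adaptivity Gap for In-arborescence}\label{sec:in}

\begin{thm}\label{thm:in}
In the IC model with full-adoption feedback, the adaptivity gap of in-arborescences is at most $e$. In particular, it is less than $\frac{2e}{e-1}$.
\end{thm}

For a set $C\subseteq V$, define
\[
h(C)=\max_{s\in V}\sum_{u\in C}q(s,u).
\]
This is the largest expected number of nodes of $C$ that a single seed can reach in a new cascade. The following lemma compares $h(C)$ with $|C|$ when $C$ is itself a cascade along a path.

\begin{lem}\label{lem:path}
Let $u_1\to\cdots\to u_m$ be a directed path in $G$, and let $C$ be the random set of nodes that $u_1$ reaches along this path. Then $\E[h(C)]\ge\frac1e\,\E|C|$.
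\end{lem}

\begin{proof}
Let $q_j$ be the product of the probabilities of the first $j-1$ edges. The set $C$ is a prefix of the path and contains $u_j$ with probability $q_j$. It therefore has the same distribution as $C(r)=\{u_j: q_j\ge r\}$, where $r$ is uniform on $(0,1]$.

Fix $r$ and consider the nodes $u_j$ with $r\le q_j\le er$. They all lie in $C(r)$. If there are any, the first of them, say $u_t$, reaches each such $u_j$ along the path with probability $q_j/q_t\ge q_j/(er)$. Hence
\[
h(C(r))\ \ge\sum_{j:\ r\le q_j\le er}\frac{q_j}{er}.
\]
Integrating over $r$ gives
\[
\E[h(C)]\ \ge\ \sum_{j:\ q_j>0}\ \int_{q_j/e}^{q_j}\frac{q_j}{er}\,dr\ =\ \frac1e\sum_j q_j\ =\ \frac1e\,\E|C|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}]
For any fixed disjoint sets $D_1,\dots,D_k\subseteq V$, choose one seed attaining each $h(D_i)$. By~\eqref{eq:static},
\begin{equation}\label{eq:disjoint}
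\OPT_N(G,k)\ \ge\ \sum_{i=1}^k h(D_i).
\end{equation}
In particular, \eqref{eq:disjoint} holds for every outcome $C_1,\dots,C_k$ of a policy $\pi$.

Condition on the history up to the choice of $v_i$. If $v_i$ is already active, then $C_i$ is empty. Otherwise, take the maximal path of inactive nodes from $v_i$ towards the root. By Proposition~\ref{prop:fresh}, $C_i$ is distributed as the set $C$ of Lemma~\ref{lem:path} for this path. Averaging over histories gives $\E[h(C_i)]\ge\frac1e\E|C_i|$, and so
\[
\OPT_N(G,k)\ \ge\ \sum_{i=1}^k\E[h(C_i)]\ \ge\ \frac1e\sum_{i=1}^k\E|C_i|\ =\ \frac1e\,\sigma(\pi).\qedhere
\]
\end{proof}

\section{Adaptivity Gap for Out-arborescence}\label{sec:out}

\begin{thm}\label{thm:out}
In the IC model with full-adoption feedback, the adaptivity gap of out-arborescences is at most $2$.
\end{thm}

Here we do not move the seeds. We take one seed from each of $k$ independent runs of the policy.

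\begin{proof}
Run a policy $\pi$ independently $k$ times, and let $s_j$ be a uniformly random one of the $k$ seeds of run $j$. Fix a node $u$ and put $Q_j=q(s_j,u)$, so that $Q_1,\dots,Q_k$ are independent and identically distributed. We claim that
\begin{equation}\label{eq:pernode}
\Pr[\pi\text{ activates }u]\ \le\ 2\,\E\big[\max\nolimits_j Q_j\big].
\end{equation}
Summing over $u$ and using~\eqref{eq:static} then gives $\sigma(\pi)\le 2\,\E[\sigma(\{s_1,\dots,s_k\})]\le 2\,\OPT_N(G,k)$.

Only nodes on the path from the root to $u$ can reach $u$. Fix $\theta\ge0$, and call such a node $v$ \emph{weak} if $q(v,u)\le\theta$. If any weak node reaches $u$, then so does the weak node closest to $u$, so this event has probability at most $\theta$. If $\pi$ activates $u$ and no weak node reaches $u$, then $u\in C_i$ for some $i$ with $q(v_i,u)>\theta$. Given the history up to the choice of $v_i$, the event $u\in C_i$ has probability at most $q(v_i,u)$, by Proposition~\ref{prop:fresh}. Thus
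\begin{equation}\label{eq:threshold}
\Pr[\pi\text{ activates }u]\ \le\ \theta+\sum_{i=1}^k\E\big[q(v_i,u)\,\one\{q(v_i,u)>\theta\}\big]
\ =\ \theta+k\,\E\big[Q_k\one\{Q_k>\theta\}\big].
\end{equation}
The variable $M=\max\{0,Q_1,\dots,Q_{k-1}\}$ is independent of $Q_k$. Averaging~\eqref{eq:threshold} over $\theta$ distributed as $M$ gives the upper bound
\[
\E[M]+k\,\E\big[Q_k\one\{Q_k>M\}\big]
\ =\ \E[M]+\E\Big[\sum_{j=1}^k Q_j\,\one\{Q_j>Q_l\text{ for all }l\ne j\}\Big],
\]
where the equality is by symmetry. At most one $Q_j$ exceeds all the others, so each of the two terms is at most $\E[\max_jQ_j]$. This proves~\eqref{eq:pernode}.
\end{proof}

\section{Lower Bounds on the Adaptivity Gap}\label{sec:lower}

The following example and its analysis are those of Chen and Peng~\cite{CP}. A directed line is an arborescence of both kinds, so the bound applies to both classes.

\begin{thm}
The adaptivity gap of directed lines is at least $\frac{e}{e-1}$.
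\end{thm}

\begin{proof}
Take a line of $kt$ nodes, $t\ge2$, with every edge probability equal to $\rho=1-1/t$. Under a fixed set of at most $k$ seeds, a node is active with probability $\rho^d$, where $d$ is its distance from the nearest seed at or before it. If there is no such seed, the node is inactive. Each value of $d$ occurs at most $k$ times, so $\OPT_N(G,k)\le k\sum_{d=0}^{t-1}\rho^d=kt(1-\rho^t)$.

Now consider the policy that always seeds the first inactive node. The number of nodes it activates is distributed as $\min\{kt,Y_1+\dots+Y_k\}$, where the $Y_i$ are independent geometric variables of mean $t$. By the law of large numbers, its spread is $(1-o(1))kt$ as $k\to\infty$. So the gap is at least $1/(1-\rho^t)$, which tends to $\frac{e}{e-1}$ as $t\to\infty$.
\end{proof}

\noindent{\bf Discussion on Reseeding.\ \ }
The constant $1/e$ in Lemma~\ref{lem:path} is best possible, as we show in Appendix~\ref{app:tight}. The bound $2$ of~\cite{AH} therefore cannot be recovered by sharpening that lemma alone.

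\section{Conclusion}

The in-arborescence theorem of Chen and Peng follows from the disjointness of the newly activated sets and an inequality for one seed on one path. Their out-arborescence theorem follows from independent sampling and symmetry. By~\cite{CP,AH}, both gaps lie in $[\frac{e}{e-1},2]$, and to our knowledge their exact values remain open.

\appendix
\section{Further Discussion from Section~\ref{sec:lower}}\label{app:tight}

We show that the constant in Lemma~\ref{lem:path} cannot be improved. None of the theorems depends on this.

Fix $\rho\in(0,1)$. Let $G$ be a line made of consecutive blocks $0,\dots,N$, where block $j$ has $\lceil\rho^{-j}\rceil$ nodes. Edges inside a block have probability $1$, and edges between blocks have probability $\rho$. The cascade $C$ of the first node satisfies $\E|C|\ge N+1$.

Suppose that $C$ ends with block $n$. Then $h(C)$ is attained at the first node of some block $t\le n$. Put $\ell=n-t+1$. Since $\ell\rho^{\ell}\le\frac{1}{e\ln(1/\rho)}\le\frac1{e(1-\rho)}$, we have
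\[
h(C)\ \le\ \sum_{j=t}^n\rho^{\,j-t}(\rho^{-j}+1)\ \le\ \ell\rho^{\,\ell-n-1}+\frac1{1-\rho}\ \le\ \frac{\rho^{-n-1}}{e(1-\rho)}+\frac1{1-\rho}.
\]
The cascade ends with block $n$ with probability $\rho^n(1-\rho)$ for $n<N$, and with probability $\rho^N$ for $n=N$. Hence $\E[h(C)]\le\frac{N}{e\rho}+O_\rho(1)$. Letting $N\to\infty$ and then $\rho\to1$ makes $\E[h(C)]/\E|C|$ arbitrarily close to $1/e$.

\end{document}
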